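# The theory-independent limits of every causal structure, up to a constant factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Henson, Lal and Pusey showed that a causal structure can restrict correlations in every generalised probabilistic theory by more than conditional independence, and asked for a systematic account of these restrictions. We give one that is complete up to a constant factor, for every causal structure in their framework and all finite outcome sets. From the graph we construct an explicit family of functions called envelopes. Every achievable distribution is an envelope. Conversely, for every envelope some causal operational-probabilistic theory gives each outcome at least $(17n^3)^{-n}$ times its envelope value, where $n$ is the number of observed nodes. Since this factor does not depend on the outcome sets, we obtain exact single-letter formulas for the regularised relative entropy and max-relative entropy from any distribution to the theory-independent set. We also show that a structure can reproduce every distribution with a probability bounded away from zero if and only if every two observed nodes are linked by a direct influence or a hidden common cause. In particular, three parties with only bipartite sources can agree with constant probability on a uniformly random symbol from an arbitrarily large alphabet, which is impossible in quantum theory.

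## 1 Introduction

In a Bell experiment, the correlations that some physical theory could produce are exactly the no-signalling ones. Henson, Lal and Pusey (HLP) [1] defined the corresponding set $\mathcal G$ for any causal structure. They placed it in a chain
$$\mathcal C\subseteq\mathcal Q\subseteq\mathcal G\subseteq\mathcal I$$
with the classical distributions, the quantum distributions, and those obeying the observable conditional independences. They also showed that the last inclusion can be strict: no theory violates the instrumental inequality, and none gives three parties a shared random bit from bipartite sources. Their two arguments were tailored to the graphs in question, and they named a systematic understanding of such limits as a main open problem.

Many more necessary conditions have since been derived by non-fanout inflation, which rewires copies of the devices into larger experiments [4, 5, 6]. Sufficient conditions are harder to find, because a proposed theory must give non-negative probabilities in infinitely many such experiments. Indeed, whether given states and effects fit into a consistent theory is undecidable [8]. The review [7] asks whether the most general network correlations admit simple, computable, necessary and sufficient conditions.

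We show that they do if one allows a multiplicative loss depending only on the number of observed nodes.

**Our contribution.** We have three sets of results. All concern finite outcome sets and the theories admitted by HLP, which need not be locally tomographic.

The first is Theorem 4. Each ordering of the observed nodes bounds the observed probabilities by a product of conditional distributions. We prove that these finitely many bounds describe $\mathcal G$ up to the factor $(17n^3)^{-n}$. The graph may have any number of sources, intermediate transformations, and feed-forward of outcomes. This gives a computable approximation, within the same factor, to the theory-independent value of any game with non-negative payoffs.

Secondly, the factor disappears from asymptotic rates, so these can be found exactly (Theorems 10 and 11). For example, the relative entropy from $m$ copies of $P$ to $\mathcal G$ grows at the rate
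$$\max_\pi\sum_{v\text{ free in }\pi}H(v\mid N^\pi_v)-H(V),$$
where $V$ is the set of observed nodes, and the free nodes and the sets $N_v^\pi$ are read off the graph and the ordering $\pi$.

Finally, we classify the structures that can reproduce every distribution with constant probability (Theorem 15). In networks, meaning structures whose observed nodes have no children, every member of $\mathcal I$ can be reproduced with constant probability, however many copies are requested. Classically this is possible only for members of $\mathcal C$ (Theorem 16).

We do not characterise exact membership of $\mathcal G$. Some loss in Theorem 4 is unavoidable, and it must be at least exponential in $n$.

**Related work.** The necessary half of Theorem 4 is the easy half. It combines the circuit argument of [1] with ideas from classical causal inference: the instrumental inequality [9], factorisation over confounded components and the resulting inequalities [10], and e-separation [11, 12]. What is new is the converse and its consequences.

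The closest precedent for the converse concerns a single source. Lancien and Winter [13] studied sub-no-signalling strategies, and Holmgren and Yang [14] showed that these can be made no-signalling at a loss depending only on the number of players. There, no independence between sources has to be maintained, and every no-signalling channel is realised in some theory [15]. Defining a theory by assigning probabilities to all rewirings follows [5, 6, 16]. Our positivity proof is the usual Dobrushin-type induction associated with the local lemma [17].

**Plan of paper.** Section 2 recalls the framework and defines envelopes. Section 3 proves the main theorem, with two lemmas deferred to the appendices. Section 4 derives the entropic formulas, and Section 5 applies the results to the classification of causal structures.

## 2 Generalised Bayesian networks

### 2.1 The framework

A *generalised DAG* (GDAG) is a finite directed acyclic graph whose nodes are observed or unobserved. Let $V$ be the set of observed nodes and $n=|V|\ge1$. Each $v\in V$ has a finite outcome set, and $r=(r_v)_{v\in V}$ denotes an assignment of outcomes.

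We use operational-probabilistic theories [2], in the form given in [1]. Tests compose in sequence and in parallel, closed circuits give probability distributions, and the probabilities of disconnected circuits multiply. The theory is *causal* if each system has a unique deterministic effect, which we call discarding.

A model for a GDAG places a system on each edge leaving an unobserved node, and a test at each node. The test may depend on the outcomes of observed nodes with an edge into that node. Tests at unobserved nodes have one outcome, and tests at observed nodes have no output system. The probability $P(r)$ is the value of the resulting circuit. The set $\mathcal G$ consists of the distributions obtained in this way from any causal theory.

### 2.2 Orders and envelopes

A *hidden path* is a directed path of at least one edge whose intermediate nodes are all unobserved. For $v\in V$, let $\operatorname{pa}(v)$ be the set of observed nodes with a hidden path to $v$. We call these its *parents*. For $T\subseteq V$ put
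$$\operatorname{pa}(T)=\bigcup_{v\in T}\operatorname{pa}(v),\qquad \overline T=T\cup\operatorname{pa}(T).$$
Note that $\operatorname{pa}(T)$ may intersect $T$.

Two distinct observed nodes are *siblings* if some unobserved node has hidden paths to both. Let $\Gamma$ be the undirected graph on $V$ that joins siblings. For subsets of $V$, the words *connected* and *component* refer to induced subgraphs of $\Gamma$. A *setting* is an observed node with no incoming edge in the GDAG.

**Definition 1.** A *kernel system* $k$ assigns a function $k_{T,v}(r)$ to each connected $T\subseteq V$ and each $v\in T$, as follows.

1. If $v\notin\operatorname{pa}(T)$, it is a conditional distribution of $r_v$ given $r_{\overline T\setminus v}$.
2. If $v\in\operatorname{pa}(T)$, it is the constant $1$.

For any total order $\pi$ on $V$, let $T_v^\pi$ be the component containing $v$ of the set formed by $v$ and its predecessors. The *envelope* of $k$ is
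$$f_k(r)=\min_\pi\prod_{v\in V}k_{T^\pi_v,v}(r).\tag{1}$$

We call $v$ *free in $\pi$* if $v\notin\operatorname{pa}(T_v^\pi)$, and write $N_v^\pi=\overline{T_v^\pi}\setminus v$. Each product in (1) thus consists of one conditional distribution of $v$ given $N_v^\pi$ for each free $v$.

The orders need not respect the arrows of the GDAG. For an order that does, every node is free and $N_v^\pi$ precedes $v$, so the product is a probability distribution. Hence $\sum_r f_k(r)\le1$, and a distribution with $P\le f_k$ must equal $f_k$.

**Example 2 (The instrumental GDAG).** Take $Y\to B\to A$, with $A$ and $B$ siblings. The envelopes are
$$k(y)\min\{\,k(b|y)\,k(a|b,y),\ k(a|b)\,\},$$
where the four kernels are chosen separately. A distribution is an envelope exactly when $P(a,b|y)\le k(a|b)$ for some $k$ and all $y$ of positive probability. This is the instrumental inequality, $\max_b\sum_a\max_yP(a,b|y)\le1$.

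**Example 3 (The triangle).** Take three observed nodes with a separate source for each pair. For any $P$, the choice $k_{T,v}=P(r_v|r_{T\setminus v})$ makes every product in (1) equal to $P$. So every distribution is an envelope.

## 3 The envelope theorem

Put $\varepsilon=1/(17n^3)$ and $c_n=\varepsilon^n$.

**Theorem 4.** *Consider any GDAG with $n$ observed nodes and any finite outcome sets.*

*(i) Every $P\in\mathcal G$ equals $f_k$ for some kernel system $k$.*

*(ii) For every kernel system $k$ there is $P\in\mathcal G$ with $P(r)\ge c_nf_k(r)$ for all $r$.*

*In both parts we may arrange that each setting $v$ has distribution $k_{\{v\},v}$ under $P$.*

### 3.1 Every achievable distribution is an envelope

*Proof of Theorem 4(i).* Fix a model for $P$. For $T\subseteq V$, let $L(T)$ be the set of unobserved nodes with a hidden path to $T$. Given an assignment $z$ to $V$, form the circuit on $T\cup L(T)$ in which every test is selected by $z$, regardless of the actual outcomes. Discard all systems leaving this set. The circuit is closed, so it gives a distribution $K_T(r_T|z)$ that depends on $z$ only through $z_{\operatorname{pa}(T)}$.

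These distributions have three properties.

- By definition, $P(r)=K_V(r|r)$.
- Summing $K_T$ over $r_v$ gives $K_{T\setminus v}$. Indeed, by causality the sum turns the test at $v$ into discarding. The same then happens to each node of $L(T)\setminus L(T\setminus v)$, working from the future backwards.
- $K_T$ factorises over the components of $T$. Different components have disjoint sets $L$, so their circuits are disconnected.

For connected $T$, let $\kappa_{T,v}(r_v|r_{T\setminus v},z_{\operatorname{pa}(T)})$ be the conditional distribution obtained from $K_T$, taken to be uniform where it is undefined. Adding nodes one at a time in any order $\pi$ gives
$$K_V(r|z)=\prod_v\kappa_{T_v^\pi,v}.$$
Now set $z=r$. If $v\notin\operatorname{pa}(T)$, then $\kappa_{T,v}$ becomes a conditional distribution of $r_v$ given $r_{\overline T\setminus v}$, which we take as $k_{T,v}$. Otherwise $\kappa_{T,v}\le1=k_{T,v}$. Thus $P\le f_k$, and so $P=f_k$. For a setting, $k_{\{v\},v}=K_{\{v\}}$ is its distribution. ∎

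### 3.2 An example

The triangle shows what the converse has to overcome. If three parties always agree, cut the source between $A$ and $C$. In the resulting chain $A$ agrees with $B$ and $B$ agrees with $C$, yet $A$ and $C$ are independent. This is HLP's contradiction.

Suppose instead that each device usually fails, and only occasionally *fires* and gives an outcome. No-signalling relates the chain to the triangle only through the marginals on $AB$ and $BC$. We can therefore require that all three devices sometimes fire in the triangle, but never in the chain. The events in which fewer devices fire are adjusted to keep the marginals equal.

In general, we allow a connected group of devices to fire together only when it is wired exactly as in the original graph. Inclusion–exclusion then determines all probabilities involving failures. We will show that they are non-negative in every rewiring once the firing rate is below a threshold that does not depend on the outcome sets.

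### 3.3 Realising an envelope: general case

Fix a kernel system $k$. We regard each $v\in V$ as a device with an outcome $a_v$ and its own input $x_v$, which is an assignment to $\operatorname{pa}(v)$. Call $(a_T,x_T)$ *coherent* if there is an assignment $r$ with $a_v=r_v$ and $x_v=r_{\operatorname{pa}(v)}$ for all $v\in T$. This determines $r$ on $\overline T$.

**Lemma 5.** *There are functions $q_T(a_T|x_T)\ge0$, for $T\subseteq V$, such that $q_\emptyset=1$, each $q_T$ is the product of the functions for its components, and*
$$\sum_{a_v}q_T(a_T|x_T)\le q_{T\setminus v}(a_{T\setminus v}|x_{T\setminus v})\qquad(v\in T).\tag{2}$$
*On the coherent data given by $r$, we have $q_V=f_k(r)$.*

*Proof.* Define $f_T$ by (1), using orders of $T$ and products over $T$. It depends only on $r_{\overline T}$ and factorises over components. For connected $T$, distinguishing the last node of the order gives
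$$f_T=\min_{v\in T}k_{T,v}\,f_{T\setminus v}.\tag{3}$$
For connected $T$, set $q_T=f_T(r)$ on coherent data and $q_T=0$ otherwise. Extend to all $T$ by taking products. Then $q_T=f_T(r)$ on coherent data for every $T$.

It suffices to check (2) for connected $T$, and we may assume that some value of $a_v$ gives coherent data. If $v\in\operatorname{pa}(T)$, the input of another node fixes that value. The sum then has one non-zero term at most, which is bounded by $f_{T\setminus v}$ because of (3). If $v\notin\operatorname{pa}(T)$, then $f_{T\setminus v}$ does not depend on $r_v$ and $\sum_{r_v}k_{T,v}=1$. Again (3) gives (2). ∎

A *wiring* is a finite simple graph $\Theta$ whose vertices have types in $V$, such that adjacent vertices have sibling types and each vertex has at most one neighbour of each type. Vertices stand for copies of devices and edges for bipartite sources. The graph $\Gamma$ is itself a wiring. Each vertex receives an input of its type and returns either an outcome of its type or a failure symbol $\bot$.

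**Lemma 6 (Proof in Appendix A).** *There are conditional distributions $P_\Theta(o|x)$, one for each wiring and invariant under type-preserving isomorphisms, with the following properties.*

1. *Summing over the result at a vertex $u$ gives $P_{\Theta-u}$.*
2. *The distribution of a disjoint union of wirings is the product of their distributions.*
3. *If no entry of $a$ is $\bot$, then $P_\Gamma(a|x)=\varepsilon^nq_V(a|x)$. Likewise, the wiring induced on $T\subseteq V$ gives $\varepsilon^{|T|}q_T$.*

**Lemma 7 (Proof in Appendix B).** *For any such family there is a causal operational-probabilistic theory containing all finite classical systems, a bipartite state for each edge of $\Gamma$, and an observation-test for each $v$ and $x_v$. Connecting copies of these according to $\Theta$, and discarding unused systems, gives $P_\Theta$.*

*Proof of Theorem 4(ii).* We build a model in the theory of Lemma 7. For each pair of siblings, choose an unobserved node with hidden paths to both. That node prepares the corresponding state, and its halves travel unchanged along the paths. If $u\in\operatorname{pa}(v)$ has no edge to $v$, the first unobserved node on a hidden path encodes $r_u$ in a classical system, which travels to $v$. The system on an edge is the composite of everything routed through it. All tests at unobserved nodes are deterministic.

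Each setting $v$ samples from $k_{\{v\},v}$. Every other observed node $v$ applies its observation-test with input $x_v=r_{\operatorname{pa}(v)}$, and reports the result, replacing $\bot$ by a fixed outcome.

The resulting $P(r)$ is a sum of non-negative terms, one of which has no failures. Settings are isolated in $\Gamma$, so by Lemmas 5 and 6 that term is $\varepsilon^{n'}f_k(r)$, where $n'\le n$ counts the nodes that are not settings. ∎

A *game* specifies a distribution for each setting and a payoff $g(r)\ge0$. Its theory-independent value $\omega$ is the supremum of the expected payoff over members of $\mathcal G$ with those setting distributions.

**Corollary 8.** *Let $\omega^*$ be the maximum of $\sum_rg(r)f_k(r)$ over kernel systems with the prescribed setting distributions. Then $c_n\omega^*\le\omega\le\omega^*$. For a game with rational data, $\omega^*$ is computable.*

*Proof.* The bounds are the two parts of Theorem 4. The number $\omega^*$ is the maximum of a continuous semialgebraic function on a compact semialgebraic set, so real quantifier elimination computes it. ∎

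## 4 Quantitative bounds: the distance to the theory-independent set

For any distribution $P$, define its *weight*
$$W(P)=\sup\{p:\ P'\ge pP\text{ for some }P'\in\mathcal G\}.$$
This is the best probability with which an observer who sees all the outcomes can extract an exact sample of $P$ by rejection. Equivalently, $-\log W(P)$ is the max-relative entropy from $P$ to $\mathcal G$. Define $W_{\mathcal C}$ and $W_{\mathcal Q}$ in the same way. Logarithms are to base 2.

We regard $P^{\otimes m}$ as a distribution for the same GDAG, in which each outcome is a string of length $m$. A model may therefore process the $m$ copies jointly.

The factor in Theorem 4 must decrease at least exponentially in $n$. A shared random bit in the triangle has weight $w<1$, by continuity of HLP's inequality $I(A:B)+I(B:C)\le H(B)$. On $j$ disjoint triangles, the product of such bits is an envelope of weight $w^j$.

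### 4.1 A formula for the weight

For a distribution $Q$ on the observed nodes, put
$$h_\pi(Q)=\sum_{v\text{ free in }\pi}H_Q(v\mid N_v^\pi),\qquad h(Q)=\max_\pi h_\pi(Q).$$
An order that respects the arrows shows that $h(Q)\ge H(Q)$. Let $C_n=n\log(17n^3\,n!)$.

We first observe that the orders can be treated separately.

**Lemma 9.** *For each order $\pi$ and each $v$ free in $\pi$, let $k_v^\pi$ be any conditional distribution of $v$ given $N_v^\pi$. Then some $P'\in\mathcal G$ satisfies*
$$P'\ge2^{-C_n}\min_\pi\prod_{v\text{ free in }\pi}k_v^\pi.$$

*Proof.* For connected $T$ and $v\in T\setminus\operatorname{pa}(T)$, let $k_{T,v}$ be the average of $k_v^\pi$ over the orders with $T_v^\pi=T$. Such an order exists: list $T\setminus v$ first and $v$ next. The average is at least $1/n!$ times each of its terms. Now apply Theorem 4(ii). ∎

**Theorem 10.** *For any GDAG and any distribution $P$, let*
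$$\Delta(P)=\max_Q\big[h(Q)-H(Q)-D(Q\|P)\big],$$
*where $Q$ ranges over distributions on the support of $P$. Then for every $m\ge1$,*
$$2^{-C_n}\,2^{-m\Delta(P)}\le W(P^{\otimes m})\le2^{-m\Delta(P)}.\tag{4}$$

*Proof.* The bracket equals $h(Q)+\mathbb E_Q\log P$. Suppose that $P'\in\mathcal G$ and $P'\ge pP^{\otimes m}$ with $p>0$. By Theorem 4(i), $pP^{\otimes m}$ is bounded by each product in (1) for some kernel system. Take logarithms and average over $Q^{\otimes m}$. Gibbs' inequality gives
$$\log p+m\,\mathbb E_Q\log P\le-m\,h_\pi(Q)$$
for all $\pi$ and $Q$. This proves the upper bound.

For the lower bound, fix $\pi$ and consider
$$\Phi(k,Q)=\mathbb E_Q\Big[\log P-\sum_{v\text{ free in }\pi}\log k_v\Big],$$
where the $k_v$ are strictly positive conditional distributions of $v$ given $N_v^\pi$. This function is continuous, convex in $k$ and affine in $Q$, and $Q$ ranges over a compact convex set. The minimax theorem [22] gives
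$$\inf_k\max_Q\Phi=\max_Q\inf_k\Phi=\max_Q\big[\mathbb E_Q\log P+h_\pi(Q)\big]\le\Delta(P).$$
Take $Q$ on the left to be a point mass, and pass to a limit point of a minimising sequence of kernels. We obtain kernels with $P\le2^{\Delta(P)}\prod_vk_v^\pi$. Do this for each $\pi$, and apply Lemma 9 to the $m$-fold products of these kernels. ∎

### 4.2 Relative entropy

**Theorem 11.** *For any GDAG and any distribution $P$, let $s(P)=h(P)-H(P)$. Then*
$$m\,s(P)\le\inf_{P'\in\mathcal G}D(P^{\otimes m}\|P')\le m\,s(P)+O(\sqrt m),$$
*where the implied constant depends on $P$ and the GDAG. In particular, every $P\in\mathcal G$ satisfies*
$$\sum_{v\text{ free in }\pi}H(v\mid N_v^\pi)\le H(V)\qquad\text{for every order }\pi.\tag{5}$$

*Proof.* For $P'\in\mathcal G$, Theorem 4(i) and Gibbs' inequality give $-\mathbb E_{P^{\otimes m}}\log P'\ge m\,h_\pi(P)$. This is the lower bound, and (5) is the case $m=1$, $P'=P$.

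For the upper bound, apply Lemma 9 to the $m$-fold products of the conditionals $P(r_v|r_{N_v^\pi})$. Let
$$\ell_\pi(r)=-\sum_{v\text{ free in }\pi}\log P(r_v|r_{N_v^\pi}),$$
which is finite on the support of $P$. Let $S_\pi$ be the sum of $\ell_\pi$ over $m$ independent samples of $P$. Then
$$D(P^{\otimes m}\|P')\le C_n-mH(P)+\mathbb E\max_\pi S_\pi.$$
Since $\mathbb ES_\pi=m\,h_\pi(P)$, the last term is at most $m\,h(P)+\sum_\pi\sqrt{m\operatorname{Var}\ell_\pi}$. ∎

Thus the relative entropy grows linearly exactly when one of the inequalities (5) is violated, and its rate is the largest violation.

**Example 12 (Three observed nodes).** For the instrumental GDAG,
$$s(P)=\max\{0,\ I(Y:AB)-H(B)\}.$$
For $A\leftarrow B\to C$ with sibling pairs $AB$ and $BC$,
$$s(P)=\max\{0,\ I(A:C|B)-H(B)\}.$$
The underlying inequalities are known [1, 12]. Theorem 11 shows that their violations are the exact rates. For the triangle, $s(P)=0$ for every $P$, even when HLP's monogamy inequality is violated.

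**Example 13 (Five observed nodes).** Take $A\to B\to C\to D$ with further edges $X\to B$ and $X\to D$, and separate sources for $AC$, $AD$ and $BD$. The independences are $X\perp A$ and $X\perp C\mid AB$. The order $X,C,D,B,A$ turns (5) into
$$H(X)+H(C|B)+H(D|CX)\le H(ACDX).$$
Let $X$ and $A$ be independent uniform bits, with $B=X\oplus A$, $C=X$ and $D=A$. This distribution lies in $\mathcal I$, but the two sides are 3 and 2.

## 5 Towards a classification of theory-independent limits

Theorem 10 divides all causal structures into two classes. Here $\mathcal I$ ranges over all finite outcome sets.

**Corollary 14.** *For every GDAG, either $W(P)\ge2^{-C_n}$ for all $P\in\mathcal I$, or $W(P^{\otimes m})$ decreases exponentially for some $P\in\mathcal I$.*

*Suppose that $\mathcal I$ is the model of a fully observed DAG with parent sets $\operatorname{pa}'(v)$. Then the first case holds if and only if $h(Q)\le\sum_vH_Q(v\mid\operatorname{pa}'(v))$ for all distributions $Q$.*

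*Proof.* We have $\Delta\ge0$, and $\mathcal I$ is closed under tensor powers. By (4), the two cases are distinguished by whether $\Delta$ vanishes on $\mathcal I$. For the last claim, use $\max_{P\in\mathcal I}\mathbb E_Q\log P=-\sum_vH_Q(v\mid\operatorname{pa}'(v))$. ∎

### 5.1 Structures that reproduce every distribution

Call two observed nodes *adjacent* if they are siblings or one is a parent of the other.

**Theorem 15.** *For a GDAG, $W(P)$ is bounded away from zero over all distributions on all finite outcome sets if and only if every two observed nodes are adjacent. In that case $W(P)\ge2^{-C_n}$.*

*Proof.* Suppose that $u$ and $v$ are not adjacent. Let them share a uniform bit, with all other nodes constant. An order beginning with $u,v$ gives $h(P)\ge2$, whereas $H(P)=1$. Hence $\Delta(P)\ge1$ and $W(P^{\otimes m})\le2^{-m}$.

Now suppose that all pairs are adjacent. By Theorem 10, it suffices to prove $h_\pi(Q)\le H(Q)$ for all $\pi$ and $Q$. Fix $\pi$ and omit it from the notation. We claim that every non-empty set $F$ of free nodes contains a node $v$ with $F\setminus v\subseteq N_v$.

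If $u$ precedes $v$, then $T_u$ is either contained in $T_v$, or disjoint from it with no sibling pair between them. The maximal sets among $\{T_u:u\in F\}$ are therefore disjoint, with no sibling pairs between them. Let $w$ be the last node of their union in an order respecting the arrows, and let $T_v$ be the maximal set containing it. Any node in another maximal set is adjacent to $w$, and so must be a parent of $w$. Hence $F\subseteq\overline{T_v}$, proving the claim.

It follows that $H_Q(F)\ge H_Q(v|N_v)+H_Q(F\setminus v)$. Iterating from the set of all free nodes gives $h_\pi(Q)\le H(Q)$. ∎

### 5.2 Networks

A *network* is a GDAG in which no observed node has an outgoing edge. This includes Fritz's correlation scenarios [3], and allows intermediate unobserved nodes.

**Theorem 16.** *Consider a network and a distribution $P\in\mathcal I$.*

*(i) $W(P^{\otimes m})\ge c_n$ for every $m$.*

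*(ii) If $P\notin\mathcal C$, then $W_{\mathcal C}(P^{\otimes m})\to0$.*

*Hence a network has either $\mathcal C=\mathcal I$, or $\mathcal C\subsetneq\mathcal G$ with $W/W_{\mathcal C}$ unbounded as the outcome sets grow.*

*Proof.* (i) Different components of a set $T\subseteq V$ have no common ancestor, so the marginal of $P$ on $T$ factorises over components. With $k_{T,v}=P(r_v|r_{T\setminus v})$, every product in (1) equals $P$. The same holds for $P^{\otimes m}$, and Theorem 4(ii) applies.

(ii) We use the fact that $\mathcal C$ is closed for fixed outcome sets [21], together with the second-moment idea of Navascués and Wolfe [20].

Suppose that, for some $p>0$ and arbitrarily large $m$, there is a classical $P'\ge pP^{\otimes m}$. Write its outcomes as $g(\lambda)$, where $\lambda$ consists of $b$ independent noise variables, one for each node of the GDAG. Each outcome depends only on the noise at its node and its ancestors. Put
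$$\alpha(\lambda)=\frac{p\,P^{\otimes m}(g(\lambda))}{P'(g(\lambda))}\in[0,1].$$
Weighting by $\alpha$ gives $g(\lambda)$ the measure $pP^{\otimes m}$.

Fix an integer $t$ and $\delta>0$, and draw $t$ independent copies of each noise variable. Each $i\in\{1,\dots,t\}^b$ selects a tuple $\lambda_i$. Jensen's inequality, applied once for each noise variable, gives
$$\mathbb E\prod_i\alpha(\lambda_i)\ge p^{t^b}.$$
If $i$ and $i'$ differ in every coordinate, then $\lambda_i$ and $\lambda_{i'}$ are independent. Call such a pair *bad* if the empirical joint distribution of the strings $g(\lambda_i)$ and $g(\lambda_{i'})$ is more than $\delta$ from $P\otimes P$ in $\ell^1$ norm. By the law of large numbers,
$$\mathbb E\big[\alpha(\lambda_i)\alpha(\lambda_{i'})\mathbf 1_{\rm bad}\big]\to0\qquad(m\to\infty).$$
There are at most $t^{2b}$ pairs and $\alpha\le1$. So for large $m$ some draw has no bad pair. Fix such a draw.

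For each position $j\le m$, let $Q_j$ be the distribution of the $j$th entry of $g(\lambda_i)$ when $i$ is uniform. Then $Q_j\in\mathcal C$: the coordinates of $i$ are independent, and all ancestors are unobserved and can pass them on. At most a fraction $b/t$ of pairs $(i,i')$ agree in some coordinate, so
$$\Big\|\frac1m\sum_jQ_j\otimes Q_j-P\otimes P\Big\|_1\le\delta+\frac{2b}t.$$
Expanding the square gives $\frac1m\sum_j\|Q_j-P\|_2^2\le3(\delta+2b/t)$. Since $\delta$ and $t$ were arbitrary, $P$ lies in the closure of $\mathcal C$, and hence in $\mathcal C$. ∎

Renou et al. [18] proved that quantum distributions in the triangle obey the Finner inequality,
$$P(a,b,c)\le\sqrt{P(a)P(b)P(c)},$$
and asked whether it holds in all no-signalling theories. Girardin and Gisin [19] gave numerical evidence that it does not. We find that it fails by an unbounded factor.

**Corollary 17.** *In the triangle, let $P_N$ describe three copies of a uniform symbol with $N$ values. Then $W(P_N)\ge459^{-3}$, whereas $W_{\mathcal Q}(P_N)\le N^{-1/2}$. No constant factor makes the Finner inequality valid on $\mathcal G$ for all outcome sets.*

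*Proof.* The first bound is Theorem 16(i). For any $P'\ge pP_N$, some symbol has three marginal probabilities summing to at most $3/N$. At that symbol the right side of the Finner inequality is at most $N^{-3/2}$, while the left side is at least $p/N$. Both remaining claims follow. ∎

## 6 Conclusions

Up to a factor depending only on the number of observed nodes, the theory-independent limits of any causal structure are generalised instrumental inequalities, one for each ordering of the observed nodes. Their entropic forms determine exactly the rate at which many copies of a distribution move away from $\mathcal G$, in both relative entropy and max-relative entropy.

This separates HLP's two examples. In the instrumental GDAG, the probability of reproducing a distribution can be exponentially small in every theory. In the triangle, and in every other network, some theory always keeps that probability above a constant, provided the independences hold.

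Our constant is far too small for experimental use, and the best one lies between $2^{-O(n\log n)}$ and $2^{-\Omega(n)}$. It would also be useful to know whether locally tomographic theories suffice for Theorem 4(ii). Finally, Theorems 15 and 16 settle the dichotomy of Corollary 14 for two classes of graphs, but we have not given a graphical criterion for it in general.

## A Proof of Lemma 6

Fix a wiring $\Theta$ and its inputs, which we omit from the notation.

**The construction.** Call a vertex set $S$ *faithful* if the type map sends each component of the subgraph induced on $S$ isomorphically onto an induced subgraph of $\Gamma$. Subsets of faithful sets are faithful. For faithful $S$, let $w_S(a_S)$ be $\varepsilon^{|S|}$ times the product, over its components, of the corresponding functions $q$. For other $S$ put $w_S=0$. Then $w$ factorises over components, and (2) gives
$$\sum_{a_u}w_S(a_S)\le\varepsilon\,w_{S\setminus u}(a_{S\setminus u})\qquad(u\in S).\tag{6}$$

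If $o$ has outcomes $a_S$ on $S$ and $\bot$ elsewhere, define
$$P_\Theta(o)=\sum_{R\subseteq\Theta\setminus S}(-1)^{|R|}\sum_{a_R}w_{S\cup R}(a_S,a_R).\tag{7}$$
Isomorphism invariance and properties 2 and 3 are immediate. For property 1, the terms with $o_u=\bot$ and $u\in R$ cancel the sum of the terms with $o_u\ne\bot$. The remaining terms form $P_{\Theta-u}$. Deleting every vertex in turn proves normalisation. It remains to show that (7) is non-negative.

**Reduction to a graph of bounded degree.** If $w_S(a_S)=0$, every term of (7) vanishes by (6). Otherwise $S$ is faithful, and we put
$$\mu(R)=\frac{\sum_{a_R}w_{S\cup R}(a_S,a_R)}{w_S(a_S)}.$$
Then $\mu(\emptyset)=1$, and (6) gives $0\le\mu(R)\le\varepsilon^{|R|}$.

Define a graph $J$ on $\Theta\setminus S$ by joining two vertices if they are adjacent in $\Theta$, or both adjacent to the same component of $S$. Degrees in $\Theta$ are less than $n$, and components of $S$ have at most $n$ vertices. Hence degrees in $J$ are at most $d=n^3$.

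Suppose that $R_1$ and $R_2$ are disjoint with no edge of $J$ between them. Then no component of $S\cup R_1\cup R_2$ in $\Theta$ meets both, so
$$\mu(R_1\cup R_2)=\mu(R_1)\mu(R_2).\tag{8}$$

**Positivity.** For $U\subseteq\Theta\setminus S$, let $Z(U)=\sum_{R\subseteq U}(-1)^{|R|}\mu(R)$, so that $Z(\emptyset)=1$. We prove by induction on $|U|$ that
$$Z(U)\ge\frac d{d+1}Z(U\setminus u)>0\qquad(u\in U).\tag{9}$$
Group the sets $R\ni u$ according to their $J$-component $K$ containing $u$. Write $K^+$ for $K$ together with its neighbours in $J$. By (8),
$$Z(U)=Z(U\setminus u)+\sum_K(-1)^{|K|}\mu(K)\,Z(U\setminus K^+),$$
where $K$ ranges over the $J$-connected subsets of $U$ containing $u$.

The set $U\setminus K^+$ is obtained from $U\setminus u$ by removing at most $d|K|$ vertices. The induction hypothesis therefore gives
$$0<Z(U\setminus K^+)\le(1+1/d)^{d|K|}Z(U\setminus u)\le e^{|K|}Z(U\setminus u).$$
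There are at most $(4d)^{j-1}$ choices of $K$ with $j$ vertices. Indeed, there are at most $4^{j-1}$ rooted plane trees on $j$ vertices, and each has at most $d^{j-1}$ embeddings in $J$ with its root at $u$. Since $\varepsilon=1/(17d)$,
$$\frac{Z(U)}{Z(U\setminus u)}\ge1-\sum_{j\ge1}(4d)^{j-1}(e\varepsilon)^j=1-\frac{e}{(17-4e)d}>1-\frac1{2d}\ge\frac d{d+1}.$$
This proves (9). Hence $P_\Theta(o)=w_S(a_S)\,Z(\Theta\setminus S)\ge0$. ∎

## B Proof of Lemma 7

**Diagrams.** Introduce a wire type $(v,u)$ for each ordered pair of siblings, and three kinds of box.

- A *source* for the edge $\{u,v\}$ has no inputs, and has outputs of types $(u,v)$ and $(v,u)$.
- A *detector* $[v,x,o]$ has no outputs, and has one input of type $(v,u)$ for each sibling $u$ of $v$.
- A *discard* has one input, of any given type, and no outputs.

A *diagram* is a finite sequential and parallel composite of boxes, identity wires and permutations of wires. Diagrams with the same connections are identified.

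In a closed diagram, join two detectors when they are fed by the same source. This gives a wiring $\Theta$, and we assign the diagram the value $P_\Theta(o|x)$ specified by its detector labels. Extend this value linearly to non-negative combinations of diagrams. By Lemma 6, values are non-negative and multiply over disjoint unions. Moreover, summing a detector over $o$ has the same effect as discarding its inputs.

Identify two combinations $t$ and $t'$ with the same inputs and outputs if
$$e\circ(t\otimes\mathrm{id})\circ\rho\quad\text{and}\quad e\circ(t'\otimes\mathrm{id})\circ\rho$$
have equal values for all ancillary wires and all diagrams $\rho,e$ that close them. This identification respects sums and both compositions, since any further boxes can be absorbed into $\rho$ and $e$. By multiplicativity, a closed combination is identified with its value.

**The theory.** A system is a pair consisting of a non-empty finite set and a list of wire types. Systems compose by Cartesian product and concatenation. Where distinct systems are required on different edges, we use labelled copies.

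A map from $(X,\alpha)$ to $(Y,\beta)$ is a $Y\times X$ matrix whose entries are combinations of diagrams from $\alpha$ to $\beta$. Maps compose by matrix multiplication and Kronecker product. Let $\top$ be the row in which each entry discards all wires. A *test* is a finite family of maps $\{t_i\}$ satisfying
$$\top\circ\sum_it_i=\top.$$

This condition is preserved by sequential and parallel composition, by coarse-graining, and by choosing a later test according to an earlier outcome. A test from the trivial system to itself is a probability distribution, and such tests compose by multiplication. An observation-test with one outcome must equal $\top$. We therefore have a causal operational-probabilistic theory.

Systems with no wires are classical systems. Each source is a deterministic preparation, because a source with both outputs discarded has value $P_\emptyset=1$. For each $v$ and $x$, the family $\{[v,x,o]\}_o$ is an observation-test by property 1 of Lemma 6. Placing these families in a row indexed by $x$ lets the input be read from a classical system. By construction, their closed circuits have the distributions $P_\Theta$. ∎
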